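\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Log}{Log}

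\begin{document}

\title[Self-normalized moderate deviation of SGLD]
{A Short Proof of a Corrected Self-normalized Cram\'er-type Moderate Deviation for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai, Fan and Lu stated a self-normalized Cram\'er-type moderate deviation theorem for the average of a Lipschitz function over $m$ steps of stochastic gradient Langevin dynamics with step size $\eta$. We show that the theorem is false as stated. We then give a short proof that it holds at levels $x\le c\sqrt{m\eta}$ once the term $(1+x)/\sqrt{m\eta}$ is added to the error. This term has the right order at $x=0$, and the normal approximation can fail at higher levels. The bound we prove is stronger than the corrected statement and gives the optimal Berry--Esseen rate. The proof consists of a change of measure and an elementary estimate of a Laplace transform. It needs no martingale limit theorem, no truncation and no tail estimates of Taylor remainders.
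\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\psi(\omega,\zeta)$ be a loss, possibly nonconvex in $\omega\in\R^d$, which depends on a random vector $\zeta$ with law $\nu$. Suppose that we wish to minimize $P(\omega)=\E\psi(\omega,\zeta)$. The stochastic gradient Langevin dynamics (SGLD) of Welling and Teh \cite{WT} is the Markov chain
\begin{equation}\label{e:sgld}
\omega_{k+1}=\omega_k-\eta\nabla\psi(\omega_k,\zeta_{k+1})+\sqrt{\eta\delta}\,\xi_{k+1}.
\end{equation}
Here $\eta>0$ is the step size, $\delta>0$ is a fixed parameter, and the variables $\omega_0$, $\zeta_k\sim\nu$ and $\xi_k\sim N(0,I_d)$ are independent. For small $\eta$ the chain is close to a diffusion, which is defined in Section \ref{sec:main}. Write $\pi_\eta$ and $\pi$ for the invariant laws of the chain and of the diffusion. Given a Lipschitz function $h$, one estimates $\pi(h)$ by
\[
\Pi_\eta(h)=\frac1m\sum_{k=0}^{m-1}h(\omega_k).
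\]
Our subject is the self-normalized error $\W_\eta$ of this estimate, defined in \eqref{e:W}.

A Cram\'er-type moderate deviation theorem bounds the relative error of the normal approximation to a tail probability. For self-normalized sums see \cite{JSW} in the independent case and \cite{FGLS} for martingales. Jirak \cite{Jirak} recently obtained optimal bounds for a fixed weakly dependent sequence with deterministic normalization. For schemes whose step size tends to zero, the Euler--Maruyama scheme was treated in \cite{LTX,FHX}, the Milstein scheme in \cite{CJW}, and stochastic gradient descent in \cite{CJLW}. These four papers use Stein's equation to split the error into a martingale and remainders.

The closest work is that of Dai, Fan and Lu \cite{DFL}, who apply this method to SGLD. The setting and the statistic studied here are theirs, and we quote the arXiv version of their paper throughout. Put
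\[
\mathcal E(x)=\max_\pm\Big|\frac{\PP(\pm\W_\eta>x)}{1-\Phi(x)}-1\Big|,
\]
and consider the regime
\begin{equation}\label{e:regime}
\eta\to0,\qquad m\eta\to\infty,\qquad m\eta^2\to0.
\end{equation}
Their main result \cite[Theorem 2.5]{DFL} has two parts. If $m\le\eta^{-13/8}\delta^{-9/8}$, it asserts that
\begin{equation}\label{e:DFL1}
\mathcal E(x)\le C\big(x^3m^{-1/4}+(1+x)m^{-1/4}\ln m+x^6\eta^{1/2}\delta^{-1/2}\big)
\end{equation}
for $0\le x=o(\eta^{-1/12}\delta^{1/12})$. If $m>\eta^{-13/8}\delta^{-9/8}$, it asserts that
\begin{equation}\label{e:DFL2}
\mathcal E(x)\le C\big(x^3(m\eta\delta)^{-1/2}+\sqrt m\,\eta\delta x+m^{-1/4}\ln m\big)
\end{equation}
for $0\le x=o\big((m\eta\delta)^{1/6}\wedge(\sqrt m\,\eta\delta)^{-1}\big)$.

This statement cannot be proved as it stands. Already for a quadratic loss, $\mathcal E(0)$ can be of order $(m\eta)^{-1/2}$, which contradicts both parts (Proposition \ref{prop:lower}). What we prove, under the same assumptions, is
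\[
\mathcal E(x)\le C\Big(\frac{1+x}{\sqrt{m\eta}}+x^2\sqrt\eta\Big),\qquad 0\le x\le c\big(\sqrt{m\eta}\wedge\eta^{-1/4}\big).
\]
The term $x^2\sqrt\eta$ is dominated by the right sides of \eqref{e:DFL1} and \eqref{e:DFL2}, so the first term is the only correction to the error. In particular, we recover the theorem of \cite{DFL} word for word along every sequence $(\eta,m)$ for which it is true (Corollary \ref{cor:DFL}).

Our approach does not decompose the statistic. Write $\W_\eta=\cS/\sqrt{\Y}$. Stein's equation implies that $\exp(\lambda\cS-\lambda^2\Y/2)$ has mean close to one, and we use this variable to change the measure. A short induction over blocks of about $1/\eta$ steps shows that the joint Laplace transform of $\cS$ and $\Y$ has no zeros in a large complex domain. Cauchy's estimates then give all that we need to know about the new measure. This replaces the martingale moderate deviation theorem, the concentration inequality for Markov chains, the truncations and the four remainder estimates of \cite{DFL}. No case distinction in $m$ arises, and two derivatives of the Stein solution suffice. Besides basic stochastic calculus and Markov process theory, the proof quotes only Esseen's smoothing inequality, Schauder theory on a ball and one matrix inequality.

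The tools have well-known origins. The quadratic change of measure is standard for self-normalized sums \cite{JSW,FGLS}. The block induction is an elementary form of Nagaev's method \cite{Nagaev}, with a multiplicative drift condition as in \cite{KM} and an invariant complex cone in the spirit of \cite{Rugh}. The couplings are credited where they appear.

Section \ref{sec:main} contains the results and Section \ref{sec:aux} the lemmas, from which the results are deduced in Section \ref{sec:proof}. The three longer lemmas are proved in Sections \ref{sec:stein} and \ref{sec:laplace} and in Appendix \ref{app:ergodic}. The counterexamples occupy Appendix \ref{app:lower} and play no part in the proof of the main theorem.

Our notation is the following. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $d,\delta,\psi,\nu,h$ but never on $\eta,m,x$. The step size is always below a constant that depends only on $d,\delta,\psi,\nu$. We put
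\[
T=m\eta,\qquad N=\lceil1/\eta\rceil.
\]
The symbol $\E_x$ refers to the chain started at $x$, and $\K u(x)=\E_xu(\omega_1)$ is its transition operator. The class of $1$-Lipschitz functions on $\R^d$ is $\Lip$, the subscript $\HS$ marks Hilbert--Schmidt norms and products, and $\Phi$ is the standard normal distribution function.

\section{Diffusion approximation and main results}\label{sec:main}

Let $\Sigma(x)$ be the covariance matrix of $\nabla\psi(x,\zeta)$, and let $Q_{\eta,\delta}=(\eta\Sigma+\delta I_d)^{1/2}$. The diffusion associated with \eqref{e:sgld} in \cite{DFL} is
\begin{equation}\label{e:sde}
\dif X_t=-\nabla P(X_t)\,\dif t+Q_{\eta,\delta}(X_t)\,\dif B_t,
\end{equation}
where $B$ is a standard Brownian motion in $\R^d$. Its generator is
\[
\cL u=-\langle\nabla P,\nabla u\rangle+\tfrac12\langle\eta\Sigma+\delta I_d,\nabla^2u\rangle_\HS.
\]
The next two assumptions are in force throughout.

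\begin{assumption}\label{a1}
For some $L,K_1>0$ and $K_2\ge0$, and for all $x,y$ and all values of $\zeta$,
\begin{gather*}
|\nabla\psi(x,\zeta)-\nabla\psi(y,\zeta)|\le L|x-y|,\\
\langle x-y,\nabla\psi(x,\zeta)-\nabla\psi(y,\zeta)\rangle\ge K_1|x-y|^2-K_2.
\end{gather*}
\end{assumption}

\begin{assumption}\label{a2}
For some $K_\zeta>0$ we have $\E\exp\{K_\zeta|\nabla\psi(0,\zeta)|^2\}<\infty$.
\end{assumption}

By averaging, $\nabla P=\E\nabla\psi(\cdot,\zeta)$ also satisfies both inequalities of Assumption \ref{a1}. In \cite{DFL} the sub-Gaussian condition is imposed at every point $x$. The bound there must be allowed to depend on $x$, since Assumption \ref{a1} forces $|\nabla\psi(x,\zeta)|\to\infty$ as $|x|\to\infty$. We need the condition only at the origin.

The invariant laws $\pi_\eta$ and $\pi$ exist and are unique by Lemmas \ref{lem:chain} and \ref{lem:stein}. Our first result compares them.

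\begin{theorem}\label{thm:bias}
We have $W_1(\pi,\pi_\eta)=\sup_{h\in\Lip}|\pi(h)-\pi_\eta(h)|\le C\eta$.
\end{theorem}

The order in \cite[Theorem 2.4]{DFL} is $\eta^{1/2}$. For the distance from $\pi_\eta$ to the Gibbs measure, bounds of order $\eta$ are known under additional smoothness \cite{LW} or strong convexity \cite{PW}.

For $h\in\Lip$ put $\bar h=h-\pi(h)$. As in \cite{DFL}, we use the solution
\begin{equation}\label{e:f}
f(x)=-\int_0^\infty\E[\bar h(X_t)\mid X_0=x]\,\dif t
\end{equation}
of Stein's equation $\cL f=\bar h$, and we define
\begin{equation}\label{e:W}
\cS=\sqrt{T/\delta}\;\Pi_\eta(\bar h),\qquad \Y=\Pi_\eta(|\nabla f|^2),\qquad \W_\eta=\cS/\sqrt{\Y}.
\end{equation}
If $\Y=0$, the ratio is read as $+\infty$, $0$ or $-\infty$ according to the sign of $\cS$. We exclude constant $h$, for which $\cS=\Y=0$.

\begin{theorem}\label{thm:main}
Let $h\in\Lip$ be nonconstant and let $\omega_0\sim\pi_\eta$. There are positive constants $\eta_0,T_0,c_0,C$ such that, if $\eta\le\eta_0$ and $T_0\eta^{-1}\le m\le\eta^{-2}$, then
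\[
\Big|\frac{\PP(\pm\W_\eta>x)}{1-\Phi(x)}-1\Big|\le C\Big(\frac{1+x}{\sqrt{m\eta}}+x^2\sqrt\eta\Big)
\qquad\text{for }0\le x\le c_0\big(\sqrt{m\eta}\wedge\eta^{-1/4}\big).
\]
\end{theorem}

A Berry--Esseen bound follows.

\begin{theorem}\label{thm:BE}
In the setting of Theorem \ref{thm:main},
\[
\sup_{x\in\R}|\PP(\W_\eta\le x)-\Phi(x)|\le C(m\eta)^{-1/2}.
\]
\end{theorem}

For $m\asymp\eta^{-2}/|\ln\eta|$ this is $C\eta^{1/2}|\ln\eta|^{1/2}$, compared with $C\eta^{1/2}|\ln\eta|^{5/4}$ in \cite[Theorem 2.6]{DFL}. The following examples show that the rate $(m\eta)^{-1/2}$ is optimal, and that the normal approximation can fail once $x$ is of order $\sqrt{m\eta}$.

\begin{proposition}\label{prop:lower}
Let $d=1$, $\psi(\omega,\zeta)=\omega^2/2$ and $\omega_0\sim\pi_\eta$. Along any sequence satisfying \eqref{e:regime}, the following hold eventually.
\begin{itemize}
\item[(a)] If $h(y)=(y+a\cos y)/2$ with a small enough constant $a>0$, then
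\[
\PP(\W_\eta>0)\ge\tfrac12+c(m\eta)^{-1/2}.
\]
\item[(b)] If $h(y)=y$, then $\PP(\W_\eta>x)\le e^{-x^2/(4m\eta)}(1-\Phi(x))$ for all $x\ge0$.
\end{itemize}
\end{proposition}

We can now say precisely what becomes of \cite[Theorem 2.5]{DFL}.

\begin{corollary}\label{cor:DFL}
Assume \eqref{e:regime}, and consider \eqref{e:DFL1} and \eqref{e:DFL2} in their stated ranges of $m$ and $x$.
\begin{itemize}
\item[(a)] Both hold for $x\le c_0\sqrt{m\eta}$ after $C(1+x)/\sqrt{m\eta}$ is added to the right side. The restriction on $x$ is automatic in \eqref{e:DFL2}. For $x>c_0\sqrt{m\eta}$, \eqref{e:DFL1} is false in general.
\item[(b)] With no added term, \eqref{e:DFL1} holds for $x\ge(m\eta^2)^{-1/10}$, and \eqref{e:DFL2} holds for $x\ge\eta^{1/8}$.
\item[(c)] Along a given sequence $(\eta,m)$, the unmodified statement holds for all admissible $\psi,\nu,h$ if and only if $\liminf m\eta^2(\ln m)^4>0$.
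\end{itemize}
\end{corollary}

\begin{remark}
The scale $m^{-1/4}$ enters \cite{DFL} through inequality (4.7) of that paper. There a concentration inequality for geometrically ergodic chains is used with a constant independent of $\eta$. But the chain needs about $1/\eta$ steps to forget its past, so the effective sample size is $m\eta$. Proposition \ref{prop:lower}(a) also contradicts the general rate $m^{-1/4}\ln m$ in \cite[Theorem 2.6]{DFL}.
\end{remark}

\section{Auxiliary lemmas for the proof}\label{sec:aux}

The central lemma is Lemma \ref{lem:laplace}. It rests on one lemma about the chain, one about the diffusion, and a one-step comparison of the two. Let
\[
V(x)=e^{\gamma|x|^2},\qquad \gamma=K_1/(4\delta),\qquad \|u\|_V=\sup_x|u(x)|/V(x).
\]
We write $O^*(\epsilon)$ for a function of $x$ bounded in modulus by $C\epsilon e^{C|x|}$. Such a function has $V$-norm $O(\epsilon)$.

\begin{lemma}\label{lem:chain}
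The chain \eqref{e:sgld} has a unique invariant law $\pi_\eta$, and $\pi_\eta(V)\le C$. Moreover,
\begin{gather}
\K V(x)\le e^{\eta(C-c|x|^2)}V(x),\label{e:drift}\\
\|\K^nu-\pi_\eta(u)\|_V\le Ce^{-cn\eta}\|u\|_V\qquad(n\ge0).\label{e:ergodic}
\end{gather}
For bounded real $u$ and $v\in\R^d$,
\begin{equation}\label{e:shift}
|\pi_\eta(u(\cdot+v))-\pi_\eta(u)|^2\le(e^{C|v|^2}-1)\,\pi_\eta(u^2).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:ergodic}.
\end{proof}

\begin{lemma}\label{lem:stein}
The diffusion \eqref{e:sde} has a unique invariant law $\pi$. For $h\in\Lip$, formula \eqref{e:f} defines a $C^2$ solution of $\cL f=\bar h$. With $C$ independent of $h$,
\begin{equation}\label{e:reg}
|\bar h(x)|+|f(x)|\le C(1+|x|),\qquad|\nabla f(x)|\le C,\qquad\|\nabla^2f(x)\|\le C(1+|x|)^4.
\end{equation}
If $h$ is not constant, then $\pi_\eta(|\nabla f|^2)\ge c$.
\end{lemma}
\begin{proof}
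See Section \ref{sec:stein}.
\end{proof}

\begin{lemma}\label{lem:step}
For $v\in\R^d$ let
\[
J_v(x)=h(x+v)-h(x)+\langle\nabla P(x+v)-\nabla P(x),\nabla f(x+v)\rangle.
\]
Then, uniformly over $h\in\Lip$, we have $|J_v|\le C|v|$ and
\begin{equation}\label{e:step}
\K f(x)-f(x)=\eta\bar h(x)+\int_0^\eta\E J_{\sqrt\delta B_s}(x)\,\dif s+O^*(\eta^2).
\end{equation}
\end{lemma}
\begin{proof}
The bound on $J_v$ follows from \eqref{e:reg}. Let $G=\nabla\psi(x,\zeta)$ be independent of $B$, and put $x_s=x+\sqrt\delta B_s-sG$. Then $x_\eta$ is one step of the chain. Apply It\^o's formula to $f(x_s)$ and eliminate the Laplacian of $f$ by Stein's equation:
\[
\K f(x)-f(x)=\int_0^\eta\E\Big[\bar h(x_s)+\langle\nabla P(x_s)-G,\nabla f(x_s)\rangle-\frac\eta2\langle\Sigma,\nabla^2f\rangle_\HS(x_s)\Big]\dif s.
\]
We have $|G|\le L|x|+|\nabla\psi(0,\zeta)|$ and $\|\Sigma(y)\|\le C(1+|y|)^2$. By \eqref{e:reg}, deleting the last term and replacing $x_s$ by $x+\sqrt\delta B_s$ changes the expectation by $O^*(\eta)$. After this, independence allows us to replace $G$ by its mean $\nabla P(x)$, which gives \eqref{e:step}.
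\end{proof}

From now on $\omega_0\sim\pi_\eta$, unless a starting point is indicated.

\begin{lemma}\label{lem:laplace}
There are $\rho\in(0,1)$ and $T_0$ such that, for $T\ge T_0$,
\[
\E\exp\{z\cS+w\sqrt T\,\Y\}=e^{\Lambda(z,w)}\qquad(z,w\in\mathbb C,\ |z|,|w|<2\rho\sqrt T),
\]
where $\Lambda$ is holomorphic and $\Lambda(0,0)=0$. For $|z|,|w|\le\rho\sqrt T$, every partial derivative of order $j\le4$ satisfies
\begin{equation}\label{e:Lambda}
|\partial^j\Lambda(z,w)|\le CT^{1-j/2},
\end{equation}
and the function $\Psi(z)=\Lambda\big(z,-z^2/(2\sqrt T)\big)$ satisfies
\begin{equation}\label{e:Psi}
|\Psi''(z)|\le C(T^{-1}+\sqrt\eta).
\end{equation}
\end{lemma}
\begin{proof}
See Section \ref{sec:laplace}.
\end{proof}

For real $z,w$ with $|z|,|w|\le\rho\sqrt T/2$, let $\QQ_{z,w}$ be the probability measure with density $\exp\{z\cS+w\sqrt T\Y-\Lambda(z,w)\}$ with respect to $\PP$. Under this measure, the cumulants of $(\cS,\sqrt T\Y)$ are the derivatives of $\Lambda$ at $(z,w)$.

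\begin{lemma}\label{lem:normal}
Let $Z=\alpha\cS+\beta\sqrt T\Y+\beta_0$ with real coefficients and $|\alpha|,|\beta|\le A$. Suppose that $Z$ has mean $\mu$ and variance $s^2\in[1/4,4]$ under $\QQ_{z,w}$. Then, with $C$ depending also on $A$,
\[
\sup_{u\in\R}\big|\QQ_{z,w}(Z\le u)-\Phi((u-\mu)/s)\big|\le CT^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the characteristic function of $(Z-\mu)/s$ under $\QQ_{z,w}$. By \eqref{e:Lambda} with $j=3$, we have $\varphi(t)=\exp\{-t^2/2+O(|t|^3/\sqrt T)\}$ for $|t|\le\tau=c\sqrt T$. If $c$ is small, then $|\varphi(t)-e^{-t^2/2}|\le CT^{-1/2}|t|^3e^{-t^2/4}$ in this range. Esseen's inequality \cite[Section XVI.3]{Feller} bounds the supremum by
\[
\frac1\pi\int_{-\tau}^{\tau}|\varphi(t)-e^{-t^2/2}|\frac{\dif t}{|t|}+\frac C\tau\le CT^{-1/2}.\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:proof}

The proof of Theorem \ref{thm:bias} starts from stationarity and Stein's equation, as in \cite{FSX,DFL}. The extra factor $\sqrt\eta$ comes from pairing the Gaussian increments $v$ and $-v$.

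\begin{proof}[Proof of Theorem \ref{thm:bias}]
Integrating \eqref{e:step} against $\pi_\eta$ gives
\begin{equation}\label{e:bias}
\pi(h)-\pi_\eta(h)=\frac1\eta\int_0^\eta\E\,\pi_\eta(J_{\sqrt\delta B_s})\,\dif s+O(\eta).
\end{equation}
The sum
\[
J_v(x)+J_{-v}(x+v)=\langle\nabla P(x+v)-\nabla P(x),\nabla f(x+v)-\nabla f(x)\rangle
\]
is at most $C|v|^2(1+|x|+|v|)^4$ in modulus. By \eqref{e:shift} and $|J_{-v}|\le C|v|$, the $\pi_\eta$-means of $J_{-v}(\cdot+v)$ and $J_{-v}$ differ by at most $C|v|^2e^{C|v|^2}$. Hence $|\pi_\eta(J_v+J_{-v})|\le C|v|^2e^{C|v|^2}$. Since $B_s$ is symmetric, the right side of \eqref{e:bias} is $O(\eta)$, uniformly over $h\in\Lip$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $h$ by $-h$ changes the sign of $\W_\eta$, so we treat only the upper tail. The constants below do not depend on $c_0$, which we decrease as needed. We also take $T_0$ large. Put
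\[
\epsilon=T^{-1/2}+x\sqrt\eta.
\]
Since $\eta\le1/T$, the quantity $(1+x)\epsilon$ is bounded, and it suffices to show that the relative error is $O((1+x)\epsilon)$.

\emph{a) Change of measure.} For $0\le\lambda\le c\sqrt T$ consider $\QQ=\QQ_{\lambda,w}$ with $w=-\lambda^2/(2\sqrt T)$. Its density is $\exp\{\lambda\cS-\lambda^2\Y/2-\Psi(\lambda)\}$. By \eqref{e:Lambda} with $j=2$,
\[
\sigma^2:=\E_\QQ\Y=T^{-1/2}\partial_w\Lambda(\lambda,w)=\pi_\eta(|\nabla f|^2)+O(\lambda/\sqrt T).
\]
So $\sigma\asymp1$ by Lemma \ref{lem:stein}, provided that $c$ is small. As $\sigma$ is continuous in $\lambda$, we can choose $\lambda$ with $\lambda\sigma=x$. Define
\[
U=\sqrt T(\Y-\sigma^2),\qquad Z=\frac{\cS-\lambda\Y}\sigma+\frac{\lambda U}{2\sigma\sqrt T},\qquad
\Gamma=\frac{\lambda}{2\sigma}(\sqrt\Y-\sigma)^2\le\frac{CxU^2}T.
\]
Then $\lambda\cS-\lambda^2\Y/2=xZ+x^2/2$ and $\cS-x\sqrt\Y=\sigma(Z+\Gamma)$. Therefore
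\begin{equation}\label{e:exact}
\PP(\W_\eta>x)=e^{\Psi(\lambda)-x^2/2}\,\E_\QQ\big[e^{-xZ};\,Z>-\Gamma\big].
\end{equation}
We have $\Psi(0)=0$, and $|\Psi'(0)|=|\E\cS|\le C\eta\sqrt T\le CT^{-1/2}$ by Theorem \ref{thm:bias}. Hence \eqref{e:Psi} gives
\begin{equation}\label{e:small}
\Psi'(\lambda)=O(\epsilon),\qquad\Psi(\lambda)=O(x\epsilon).
\end{equation}

\emph{b) The part $Z>0$.} Differentiating $\Psi(\lambda)=\ln\E e^{\lambda\cS-\lambda^2\Y/2}$ shows that, under $\QQ$, the variable $\cS-\lambda\Y$ has mean $\Psi'(\lambda)$ and variance $\sigma^2+\Psi''(\lambda)$. The variable $U$ has mean zero and, by \eqref{e:Lambda}, bounded variance. Thus $Z$ has mean $O(\epsilon)$, and its standard deviation $s$ satisfies
\[
|s-1|\le C(1+x)/\sqrt T\le1/4.
\]
By Lemma \ref{lem:normal}, $\QQ(Z\le u)=\Phi(u/s)+O(\epsilon)$ uniformly in $u$. For $y\ge0$ let
\begin{equation}\label{e:M}
M(y)=\int_0^\infty e^{-yu}\,\dif\Phi(u)=e^{y^2/2}(1-\Phi(y)).
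\end{equation}
The integral shows that $M(y)\asymp(1+y)^{-1}$ and $|M'(y)|\le C(1+y)^{-2}$. Since $u\mapsto e^{-xu}1_{\{u>0\}}$ has total variation at most $2$, we obtain
\begin{equation}\label{e:bulk}
\E_\QQ[e^{-xZ};\,Z>0]=M(sx)+O(\epsilon)=M(x)+O(\epsilon).
\end{equation}

\emph{c) The part $-\Gamma<Z\le0$.} As $\nabla f$ is bounded, $|U|\le C_1\sqrt T$ for some constant $C_1$. Let $0\le j\le C_1\sqrt T$ and $\theta=c_1j$, with $c_1$ a small constant. Tilting $\QQ$ by $e^{\pm\theta U}$ produces $\QQ_{\lambda,w\pm\theta}$. By \eqref{e:Lambda}, we have $\E_\QQ e^{\pm\theta U}\le e^{C\theta^2}$, and this tilt changes the variance of $Z$ by at most $C\theta/\sqrt T\le1/4$. So Lemma \ref{lem:normal} still applies, and for every interval $I$,
\[
\QQ(\pm U\ge j,\ Z\in I)\le e^{C\theta^2-\theta j}\,\QQ_{\lambda,w\pm\theta}(Z\in I)\le Ce^{-cj^2}(|I|+T^{-1/2}).
\]
On $\{j\le|U|<j+1\}$ we have $\Gamma\le C(j+1)^2/\sqrt T$ and $x\Gamma\le Cc_0^2(j+1)^2$. Summing over integers $j$, with $c_0$ small, we get
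\begin{equation}\label{e:strip}
\E_\QQ[e^{-xZ};\,-\Gamma<Z\le0]\le\frac C{\sqrt T}\sum_{j\ge0}(j+1)^2e^{Cc_0^2(j+1)^2-cj^2}\le\frac C{\sqrt T}.
\end{equation}

Inserting \eqref{e:small}, \eqref{e:bulk} and \eqref{e:strip} into \eqref{e:exact} gives
\[
\frac{\PP(\W_\eta>x)}{1-\Phi(x)}=e^{O(x\epsilon)}\Big(1+\frac{O(\epsilon)}{M(x)}\Big)=1+O((1+x)\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
Since $\eta\le1/T$, Theorem \ref{thm:main} applies for $0\le x\le x_*=c_0T^{1/4}$. It gives
\[
|\PP(\pm\W_\eta>x)-(1-\Phi(x))|\le CT^{-1/2}(1+x^2)(1-\Phi(x))\le CT^{-1/2}.
\]
For $x>x_*$, both tails are at most $C(1-\Phi(x_*))\le CT^{-1/2}$ by monotonicity. Continuity of $\Phi$ takes care of possible atoms of $\W_\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:DFL}]
(a) In both ranges $x=o(\eta^{-1/4})$. We have $x^2\sqrt\eta\le(1+x^3)m^{-1/4}$, and also $x^2\sqrt\eta\le\sqrt m\,\eta x$ when $x\le\sqrt T$. So Theorem \ref{thm:main} gives the corrected bounds. The right side of \eqref{e:DFL1} tends to zero throughout its range, whereas $\mathcal E(x)\ge1-e^{-c_0^2/4}$ for $x>c_0\sqrt T$ in Proposition \ref{prop:lower}(b).

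(b) If $x\ge(m\eta^2)^{-1/10}$ lies in the range of \eqref{e:DFL1}, then $(1+x)/\sqrt T\le2x^6\sqrt\eta=o(1)$. So (a) applies and the added term is absorbed. In \eqref{e:DFL2} only $T^{-1/2}$ has to be absorbed, because $x\le1+x^3$. For $m\ge c\eta^{-13/8}$ and $x\ge\eta^{1/8}$ we have $T^{-1/2}\le C\sqrt m\,\eta x$.

(c) Observe that $T^{-1/2}=(m\eta^2(\ln m)^4)^{-1/4}\,m^{-1/4}\ln m$. If the lower limit is positive, we are eventually in the case \eqref{e:DFL2}, and its last term absorbs $T^{-1/2}$. If the lower limit is zero, Proposition \ref{prop:lower}(a) contradicts the statement at $x=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:stein}}\label{sec:stein}

The gradient bound comes from reflection coupling \cite{LR}. We split the noise as in \cite{PrW} and use a concave distance as in \cite{Eberle}. For the Hessian we use Schauder theory, as \cite{DFL} does, in the following form \cite[Theorem 6.13 and Corollary 6.3]{GT}.

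Consider the equation $\langle a,\nabla^2u\rangle_\HS+\langle b,\nabla u\rangle=g$ on a ball, where $a\ge c I_d$ and $a,b,g$ belong to the H\"older class $C^{1/2}$ of the closed ball. For any continuous boundary values there is a solution that is continuous up to the boundary and locally $C^{2,1/2}$ inside. On the unit ball, every such solution satisfies
\begin{equation}\label{e:schauder}
\|\nabla^2u(0)\|\le C(\sup|u|+\|g\|_{C^{1/2}}),
\end{equation}
where $C$ depends only on $d$, $c$ and the $C^{1/2}$ norms of $a$ and $b$.

\begin{proof}[Proof of Lemma \ref{lem:stein}]
\emph{a) Contraction.} Define $D_x:\R^d\to L^2(\nu)$ by $D_xu=\langle\nabla\psi(x,\cdot)-\nabla P(x),u\rangle$. Then $\Sigma(x)=D_x^*D_x$ and $\|D_x-D_y\|_\HS\le L|x-y|$. The inequality
\[
\|(D^*D)^{1/2}-(E^*E)^{1/2}\|_\HS\le\sqrt2\,\|D-E\|_\HS
\]
for Hilbert--Schmidt operators \cite{AY} shows that $\Sigma^{1/2}$ is $\sqrt2L$-Lipschitz. Applied to $u\mapsto(\sqrt\eta D_xu,\sqrt\delta u)$, it shows that $Q_{\eta,\delta}$ is Lipschitz as well. So \eqref{e:sde} is well posed. Its solution has the same generator, and hence the same law, as that of
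\[
\dif X_t=-\nabla P(X_t)\,\dif t+\sqrt\delta\,\dif B_t+\sqrt\eta\,\Sigma^{1/2}(X_t)\,\dif B'_t,
\]
where $B'$ is a Brownian motion independent of $B$.

Start $X$ at $x$ and a second solution $X'$ at $y$. Drive $X'$ by the same $B'$ and by the reflection of $\dif B$ in the hyperplane orthogonal to $X-X'$. Let the two processes move together once they meet. Before then, $r_t=|X_t-X'_t|$ has quadratic variation growing at rate at least $4\delta$. For small $\eta$ its drift is at most
\[
\min\{Lr,\,K_2/r-K_1r\}+\eta L^2r\le A-\kappa r,\qquad A=L+K_1+K_2,\quad\kappa=K_1/2.
\]
Let $R=2A/\kappa$, and define $\phi$ by $\phi(0)=0$ and $\phi'(r)=1+e^{A(R-r)/\delta}$. Then $\phi$ is concave and $r\le\phi(r)\le Cr$. Considering $r\le R$ and $r>R$ separately, we find
\[
(A-\kappa r)\phi'+2\delta\phi''\le A-\kappa r-Ae^{A(R-r)/\delta}\le-\kappa r/2\le-c\phi.
\]
By It\^o's formula, $e^{ct}\phi(r_t)$ is a nonnegative local supermartingale. Hence
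\begin{equation}\label{e:contract}
\E|X_t-X'_t|\le Ce^{-ct}|x-y|.
\end{equation}

For small $\eta$ we have $\cL|x|^2\le C-c|x|^2$. The Krylov--Bogoliubov argument gives an invariant law $\pi$ with $\pi(|x|^2)\le C$, and it is unique by \eqref{e:contract}. Also by \eqref{e:contract}, the integrand in \eqref{e:f} is $Ce^{-ct}$-Lipschitz in $x$, and its $\pi$-mean is zero. Thus $f$ is well defined and $C$-Lipschitz, and $|\bar h|+|f|\le C(1+|x|)$.

\emph{b) Second derivatives.} By the Markov property, $f(X_t)-\int_0^t\bar h(X_s)\,\dif s$ is a martingale. On any ball, solve $\cL u=\bar h$ with boundary values $f$. Optional stopping at the exit time gives $u=f$. So $f$ is locally $C^{2,1/2}$ and $\cL f=\bar h$.

Fix $x$, and put $\ell=1+|x|$, $Q=Q_{\eta,\delta}(x)$ and $\varepsilon=c\ell^{-2}$. Note that $\|Q\|\le C\ell$ and $\|Q^{-1}\|\le C$, and that $\Sigma$ is $C\ell$-Lipschitz within distance $1$ of $x$. For $|y|\le1$ write $\tilde y=x+\varepsilon Qy$. The function $u(y)=f(\tilde y)-f(x)$ solves
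\[
\tfrac12\big\langle Q^{-1}Q_{\eta,\delta}(\tilde y)^2Q^{-1},\nabla^2u\big\rangle_\HS-\varepsilon\big\langle Q^{-1}\nabla P(\tilde y),\nabla u\big\rangle=\varepsilon^2\bar h(\tilde y).
\]
The matrix $Q^{-1}Q_{\eta,\delta}(\tilde y)^2Q^{-1}$ equals $I_d$ at $y=0$, and its Lipschitz constant is at most $C\varepsilon\ell^2\le1/2$ if $c$ is small. The drift coefficient, the right side and $u$ are bounded and Lipschitz, uniformly in $x$ and $\eta$. So \eqref{e:schauder} gives $\|\nabla^2u(0)\|\le C$, whence $\|\nabla^2f(x)\|\le C\varepsilon^{-2}\le C\ell^4$.

\emph{c) Nondegeneracy.} If $h$ is not constant, there is $\chi\in C_c^\infty(\R^d)$ with $\int\chi=0$ and $\int\chi h=1$. By Lemma \ref{lem:chain} we can fix a ball $\mathcal B=\{|x|\le R'\}$, independent of $\eta$, which contains the support of $\chi$ and has $\pi_\eta(\mathcal B)\ge1/2$. One integration by parts, Fubini's theorem and \eqref{e:shift} give, in turn,
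\[
1=\int\chi\,\cL f\,\dif x\le C\int_{\mathcal B}|\nabla f|\,\dif x\le C\int_{|v|\le2R'}\pi_\eta(|\nabla f|(\cdot+v))\,\dif v\le C\pi_\eta(|\nabla f|^2)^{1/2}.\qedhere
\]
\end{proof}

\section{Estimation of the Laplace transform}\label{sec:laplace}

\begin{proof}[Proof of Lemma \ref{lem:laplace}]
For $|z|,|w|<2\rho\sqrt T$ put
\[
g=\frac z{\sqrt{T\delta}}\,\bar h+\frac w{\sqrt T}\,|\nabla f|^2,\qquad\K_gu=e^{\eta g}\K u.
\]
Then $|g|\le C\rho(1+|x|)$ and
\[
\K_g^nu(x)=\E_x\big[e^{\eta\sum_{k<n}g(\omega_k)}u(\omega_n)\big],\qquad\E e^{z\cS+w\sqrt T\Y}=\pi_\eta(\K_g^m1).
\]
Let $A\ge1$ be a constant with $\pi_\eta(V)\le A$, and let $\varepsilon=1/(6A)$.

\emph{a) One block.} By \eqref{e:ergodic}, we can fix an integer $b\ge1$ such that $\|\K^nu-\pi_\eta(u)\|_V\le\frac\varepsilon2\|u\|_V$ for $n\ge bN$. Let $n\le2bN$, so that $n\eta\le4b$. Iterating \eqref{e:drift} gives
\[
\E_x\big[e^{c\eta\sum_{k<n}|\omega_k|^2}V(\omega_n)\big]\le CV(x).
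\]
Since $e^{\rho y}-1\le\rho e^y$ for $y\ge0$, we also have, with the same $c$,
\[
\big|e^{\eta\sum_{k<n}g(\omega_k)}-1\big|\le\rho\,e^{C\eta\sum_{k<n}(1+|\omega_k|)}\le C\rho\,e^{c\eta\sum_{k<n}|\omega_k|^2}.
\]
Therefore $\|\K_g^nu-\K^nu\|_V\le C\rho\|u\|_V$, where $C$ does not depend on $\rho$. For small $\rho$ it follows that
\begin{align}
\|\K_g^nu\|_V&\le C\|u\|_V&&(n\le2bN),\label{e:bounded}\\
\|\K_g^nu-\pi_\eta(u)\|_V&\le\varepsilon\|u\|_V&&(bN\le n\le2bN).\label{e:block}
\end{align}

\emph{b) Control of $\Lambda$.} If $T\ge2b$, we can write $m=n_1+\dots+n_l$ with $bN\le n_j\le2bN$ and $l\le T$. Define the linear functionals $\mu_j(u)=\pi_\eta(\K_g^{n_1+\dots+n_j}u)$, with norms $\|\mu_j\|$ dual to $\|\cdot\|_V$. Put $p_j=\mu_j(1)$. This is an entire function of $(z,w)$, because the $\omega_k$ have Gaussian tails. We claim that
\begin{equation}\label{e:cone}
p_j\ne0,\qquad\|\mu_j\|\le2A|p_j|.
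\end{equation}
This holds for $\mu_0=\pi_\eta$. If it holds for $j-1$, then \eqref{e:block} gives
\[
\|\mu_j-p_{j-1}\pi_\eta\|\le\varepsilon\|\mu_{j-1}\|\le|p_{j-1}|/3.
\]
Hence $|p_j/p_{j-1}-1|\le1/3$ and $\|\mu_j\|\le\frac43A|p_{j-1}|\le2A|p_j|$, which proves the claim. Using the principal logarithm, set
\[
\Lambda=\sum_{j=1}^l\Log(p_j/p_{j-1}).
\]
This is a holomorphic logarithm of $p_l$. It vanishes at the origin and satisfies $|\Lambda|\le l\le T$. Cauchy's estimates give \eqref{e:Lambda}.

\emph{c) Control of $\Psi$.} Now let $w=-z^2/(2\sqrt T)$ and $t=z/\sqrt{T\delta}$, so that
\[
g=t\bar h-\tfrac12\delta t^2|\nabla f|^2.
\]
We show that $\phi=e^{-tf}$ is almost fixed by $\K_g$. After decreasing $\rho$, we have $|t|\le1$ and, by \eqref{e:reg}, $\|\phi-1\|_V\le\varepsilon$. The increment $\Delta=f(\omega_1)-f(x)$ satisfies
\begin{gather*}
\E_x\Delta=\eta\bar h(x)+O^*(\eta^{3/2}),\qquad\E_x\Delta^2=\eta\delta|\nabla f(x)|^2+O^*(\eta^{3/2}),\\
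\E_x|\Delta|^3e^{|\Delta|}=O^*(\eta^{3/2}).
\end{gather*}
The first estimate follows from Lemma \ref{lem:step}. The second holds because, by Taylor's formula and \eqref{e:reg}, $\Delta-\sqrt{\eta\delta}\langle\nabla f(x),\xi_1\rangle$ has $L^2$ norm $O^*(\eta)$. The third follows from $|\Delta|\le C|\omega_1-x|$. Thus $\E_xe^{-t\Delta}=1-\eta g(x)+O^*(\eta^{3/2})$, and
\[
\K_g\phi(x)=\phi(x)\,e^{\eta g(x)}\,\E_xe^{-t\Delta}=\phi(x)+O^*(\eta^{3/2}).
\]
Telescoping with \eqref{e:bounded} gives $\|\K_g^{n_j}\phi-\phi\|_V\le C\sqrt\eta$.

Put $q_j=\mu_j(\phi)/p_j$. By \eqref{e:cone}, we have $|q_j-1|\le1/3$ and
\[
|p_jq_j-p_{j-1}q_{j-1}|=|\mu_{j-1}(\K_g^{n_j}\phi-\phi)|\le C\sqrt\eta\,|p_{j-1}|.
\]
Consequently $\Log(p_j/p_{j-1})=\Log q_{j-1}-\Log q_j+O(\sqrt\eta)$. Summing over $j$ gives $|\Psi(z)|\le C(1+T\sqrt\eta)$ for $|z|<2\rho\sqrt T$. Cauchy's estimate now yields \eqref{e:Psi}.
\end{proof}

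\appendix

\section{Proof of ergodicity}\label{app:ergodic}

Part b) below is the coupling by change of measure of \cite{ATW,Wang}; see \cite{AC} for discretized diffusions. Part c) follows Hairer and Mattingly's proof of Harris' theorem \cite{HM}. We include the details because the constants must not depend on $\eta$.

\begin{proof}[Proof of Lemma \ref{lem:chain}]
\emph{a) Drift.} Put $y=x-\eta\nabla\psi(x,\zeta)$ and $G_0=|\nabla\psi(0,\zeta)|$. For small $\eta$, Assumption \ref{a1} gives
\begin{align*}
|y|^2&\le|x|^2+2\eta(K_2-K_1|x|^2+G_0|x|)+2\eta^2(L^2|x|^2+G_0^2)\\
&\le(1-K_1\eta)|x|^2+C\eta(1+G_0^2).
\end{align*}
Let $\beta=1-2\gamma\eta\delta=1-K_1\eta/2$, and note that $1-K_1\eta\le\beta^2$. Integrating first over the Gaussian noise,
\[
\K V(x)=\beta^{-d/2}\,\E e^{\gamma|y|^2/\beta}\le e^{C\eta+\beta\gamma|x|^2}\,\E e^{C\eta G_0^2}.
\]
The last expectation is at most $e^{C\eta}$ by Jensen's inequality and Assumption \ref{a2}. This proves \eqref{e:drift}.

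Arguing separately inside and outside a large fixed ball, we deduce $\K V\le e^{-\eta}V+C\eta$. Hence, for some constant $A$,
\begin{equation}\label{e:iterate}
\K^nV\le e^{-n\eta}V+A\qquad(n\ge0).
\end{equation}
The chain is Feller, so the Krylov--Bogoliubov argument gives an invariant law $\pi_\eta$ with $\pi_\eta(V)\le A$.

\emph{b) Shifting the path.} Fix $x,y,v\in\R^d$ and start the chain at $y$. Define
\begin{gather*}
e_k=(1-k/N)(y-x)+(k/N)v,\\
\sqrt{\eta\delta}\,\theta_k=e_{k+1}-e_k+\eta\nabla\psi(\omega_k,\zeta_{k+1})-\eta\nabla\psi(\omega_k-e_k,\zeta_{k+1}),\\
D=\exp\sum_{k<N}\big(\langle\theta_k,\xi_{k+1}\rangle-|\theta_k|^2/2\big).
\end{gather*}
Then $|\theta_k|^2\le C\eta(|x-y|^2+|v|^2)$. Under the probability measure with density $D$, the pairs $(\zeta_{k+1},\xi_{k+1}-\theta_k)$, $k<N$, are independent with law $\nu\otimes N(0,I_d)$. The sequence $\omega_k-e_k$ starts at $x$ and solves \eqref{e:sgld} with these inputs. Therefore
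\begin{equation}\label{e:girsanov}
\E_xu(\omega_N+v)=\E_y[Du(\omega_N)],\qquad\E_yD=1,\qquad\E_yD^2\le e^{C(|x-y|^2+|v|^2)}.
\end{equation}
Take $y=x$ and integrate against $\pi_\eta$. The Cauchy--Schwarz inequality, applied to $(D-1)u(\omega_N)$, gives \eqref{e:shift}.

\emph{c) Convergence.} Write $s=V(x)+V(y)$. Take $v=0$ and $u=1_E$ in \eqref{e:girsanov}, and use the Cauchy--Schwarz inequality again. This gives a constant $\alpha\in(0,1/2]$ such that $\K^N(y,E)\ge\alpha\K^N(x,E)^2$ whenever $s\le8A$. Since $p-\alpha p^2\le1-\alpha$ on $[0,1]$, the total variation distance between $\K^N(x,\cdot)$ and $\K^N(y,\cdot)$ is then at most $1-\alpha$.

Let $A'=4A/\alpha$ and
\[
[u]=\sup_{x,y}\frac{|u(x)-u(y)|}{A'+V(x)+V(y)}.
\]
If $[u]\le1$, a maximal coupling and \eqref{e:iterate} give
\[
|\K^Nu(x)-\K^Nu(y)|\le
\begin{cases}
(1-\alpha)A'+s/2+2A\le A'+s-2A,&s\le8A,\\
A'+s/2+2A\le A'+3s/4,&s>8A.
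\end{cases}
\]
Both bounds are at most $\vartheta(A'+s)$, where $\vartheta=1-2A/(A'+8A)$. Thus $[\K^Nu]\le\vartheta[u]$. Moreover $[u]\le\|u\|_V$, $\|u-\pi_\eta(u)\|_V\le C[u]$, and $\|\K^nu\|_V\le C\|u\|_V$ for all $n$. Together these bound the left side of \eqref{e:ergodic} by $C\vartheta^{\lfloor n/N\rfloor}\|u\|_V$. This proves \eqref{e:ergodic}, and with it the uniqueness of $\pi_\eta$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Here both assumptions hold, and $(\omega_k)$ is a centered Gaussian sequence with
\begin{equation}\label{e:AR}
\Cov(\omega_j,\omega_k)=\frac\delta{2-\eta}(1-\eta)^{|j-k|}.
\end{equation}
The diffusion is an Ornstein--Uhlenbeck process, so $f'(y)=-\int_0^\infty e^{-t}\,\E[h'(X_t)\mid X_0=y]\,\dif t$.

\begin{proof}[Proof of (a)]
Let $a\le1/2$. Then $h\in\Lip$ and $h'\ge1/4$, so $\Y>0$. Put
\[
S_1=\frac\eta{\sqrt T}\sum_{k<m}\omega_k,\qquad S_2=\frac\eta{\sqrt T}\sum_{k<m}(\cos\omega_k-\E\cos\omega_k),\qquad Z=S_1+aS_2.
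\]
Thus $Z=2\sqrt\delta(\cS-\E\cS)$. By \eqref{e:AR}, $\Cov(\omega_k,S_1)\asymp T^{-1/2}$ uniformly in $k<m$, and hence $\Var S_1\asymp1$.

We first find the order of the third moment. The symmetry $\omega\mapsto-\omega$ gives $\E S_1^3=\E S_1S_2^2=0$. Gaussian integration by parts gives
\[
\E S_1^2S_2=-\frac\eta{\sqrt T}\sum_{k<m}\Cov(\omega_k,S_1)^2\,\E\cos\omega_k\le-cT^{-1/2}.
\]
Lemma \ref{lem:laplace}, applied to the test function $\cos$, gives $\E S_2^2\le C$ and $|\E S_2^3|\le CT^{-1/2}$. We can therefore fix $a$ so small that
\[
s^2:=\E Z^2\asymp1,\qquad\kappa:=\E Z^3=3a\E S_1^2S_2+a^3\E S_2^3\le-cT^{-1/2}.
\]

Next we bound the characteristic function of $Z$. Write $\omega_k=a_kG+\omega_k'$, where $G=S_1/\sqrt{\Var S_1}$ is standard normal, $a_k\asymp T^{-1/2}$, and $(\omega'_k)$ is independent of $G$. Given $(\omega'_k)$, we have $Z=F(G)$ with $F'\ge c$ and $|F''|+|F'''|\le C$. Two integrations by parts in $\int e^{itF(u)}\Phi'(u)\,\dif u$ yield $|\E e^{itZ}|\le Ct^{-2}$. In particular, $Z$ has a density bounded by $C$. For $0\le t\le c\sqrt T$, \eqref{e:Lambda} with $j=3,4$ gives
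\[
\E e^{itZ}=e^{-s^2t^2/2}\Big(1-\frac{i\kappa t^3}6\Big)+O\Big(\frac{t^4+t^6}Te^{-s^2t^2/4}\Big).
\]
Splitting the inversion integral at $c\sqrt T$, we obtain
\[
\PP(Z>0)-\frac12=\frac1\pi\int_0^\infty\operatorname{Im}\E e^{itZ}\,\frac{\dif t}t=-\frac\kappa{6\sqrt{2\pi}\,s^3}+O(T^{-1}).
\]
Finally, $\{\W_\eta>0\}=\{Z>-2\sqrt\delta\,\E\cS\}$. By Theorem \ref{thm:bias} and \eqref{e:regime}, $\E\cS=O(\eta\sqrt T)=o(T^{-1/2})$. Since the density of $Z$ is bounded, (a) follows.
\end{proof}

\begin{proof}[Proof of (b)]
Now $f'=-1$ and $\Y=1$. By \eqref{e:AR}, $\W_\eta$ is centered normal with variance
\[
s^2=1-\frac{2(1-\eta)\big(1-(1-\eta)^m\big)}{(2-\eta)T},
\]
which is eventually at most $1-1/(2T)$. The function $M$ in \eqref{e:M} is decreasing, so
\[
\frac{1-\Phi(x/s)}{1-\Phi(x)}\le e^{-x^2(s^{-2}-1)/2}\le e^{-x^2/(4T)}.\qedhere
\]
\end{proof}

\end{document}
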